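# Does Deleting the Lightest Nodes Suffice to Connect the Loss Landscape of a Skip Connection Network?

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Shen, Zhao and Zhang [2020] state that, in a ReLU network of width $m$ with a skip connection, two points of loss at most $\lambda$ can be joined by a path of loss at most $\max(\lambda,e(l))+O(m^{(\eta-1)/n})$. Here $e(l)$ is the optimal loss of a two-layer network with $l<m^\eta$ nodes, and $n$ is the input dimension. Their proof clusters the hidden nodes on a sphere. We give a simpler argument, which deletes the $l$ lightest nodes and improves the error to $O(m^{\eta-1})$.

The statement also needs a correction: **as printed, it is false**, even for the square loss and one data point. For nonnegative losses we prove it with $e(l)$ replaced by $Ke(l)$, where $K$ is the number of weight layers in the residual branch, and we show that no smaller factor works. The printed bound becomes true if the penalty on the branch is raised to the power $K$.

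## 1 Introduction

A residual network contains a shallower network as a special case, so it is at least as expressive. Whether the shallow solution can be reached without climbing over a barrier is less clear. Wang et al. [2020] studied this problem for

$$
f(\xi,x)=W_2\big[\sigma(W_1x)+V_1\,g(\theta,V_2\sigma(W_1x))\big], \tag{1}
$$

where $\sigma$ is the ReLU and $g$ is a deep ReLU network. Let $F$ be the regularized loss. Their main result, Theorem 11, asserts that for $\eta<1$ and $l<m^\eta$, any two points with $F\le\lambda$ are joined by a path $\gamma$ with

$$
F(\gamma(t))\le\max(\lambda,e(l))+O\big(m^{(\eta-1)/n}\big). \tag{$*$}
$$

The proof uses a covering of the sphere, an angular estimate for the ReLU, a merging of nodes, and a pseudoinverse path justified outside a set of measure zero. We ask two questions:

1. Are these tools needed?
2. Is $e(l)$ the right threshold?

Both answers are negative. The regularizer bounds the total weight of the $m$ hidden nodes, so some $l$ of them have total weight $O(l/m)$. Deleting these makes room for a near-optimal two-layer network, and convexity lets us move to it. The penalty on the branch must still be paid during this move, and this raises the threshold.

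**Theorem 1 (informal).** *Let the data be bounded, the loss convex and nonnegative, and the regularization coefficient positive. Then any two points with $F\le\lambda$ are joined by a path with*

$$
F(\gamma(t))\le\max(\lambda,Ke(l))+O(m^{\eta-1}).
$$

*The factor $K$ cannot be lowered. In particular, $(*)$ fails in general.*

We therefore do not prove $(*)$ as printed. Theorem 2 refutes it. Theorem 5 is the corrected statement, for the same network and regularizer and for arbitrary endpoints, and it also treats losses of either sign. Corollary 6 gives conditions under which $(*)$ itself holds. No earlier landscape result is used in the proofs.

## 2 Related Work

The plan of freeing $l$ nodes, placing a good small network on them and interpolating the output layer is due to Freeman and Bruna [2017]. They free nodes by merging nearby directions, and Wang et al. [2020] carry this method over to (1). For two-layer networks with convex Lipschitz losses, Baturin [2026] replaces the quadratic perturbation estimate by a direct Lipschitz bound. He obtains the rate $m^{-1/(n-1)}$ at a fixed level for $n\ge2$, still by covering and merging. We keep the plan and remove the geometry. We know of no other proof of the skip connection theorem, and of no earlier correction.

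Kuditipudi et al. [2019, Theorem 3] also pass through a narrow network after deleting nodes. They use random dropout and assume that the endpoints are noise stable. Our deletion is a form of the familiar magnitude pruning [Han et al., 2015], and its cost is controlled by the regularizer alone. Clearing weights by means of a linear dependence, as in our Step 1, is a device used by Venturi et al. [2019] and Nguyen [2019].

Shamir [2018] and Kawaguchi and Bengio [2019] compare the local minima of residual networks with linear predictors. Haeffele and Vidal [2015, Section 6.1] observed that local descent can fail when the regularizer has a lower degree of homogeneity than the network. Ziyin et al. [2022] analyze this effect for deep linear networks with weight decay. The same mechanism drives our counterexample, and the repair in Corollary 6(iii) follows Haeffele and Vidal's principle of matching the degrees.

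## 3 Preliminaries: The Regularized Loss and the Two-layer Optimum

The parameter is $\xi=(W_1,W_2,V_1,V_2,\theta)$, with $W_1\in\mathbb R^{m\times n}$, $W_2\in\mathbb R^{d_y\times m}$, $V_1\in\mathbb R^{m\times d_o}$ and $V_2\in\mathbb R^{d_g\times m}$. The inner network is

$$
g(\theta,z)=\sigma(\theta_k\,\sigma(\cdots\sigma(\theta_1z))).
$$

Other forms are covered by Remark 5.1. Counting $V_1$ and $V_2$, the branch has $K=k+2$ weight layers.

Write $w_i$ for the rows of $W_1$, and $a_i,v_i$ for the columns of $W_2,V_2$. The norm $\|\cdot\|_1$ is entrywise. We split the regularizer of Wang et al. as $R=T+S$, where

$$
T=\sum_i\|a_i\|_1\|w_i\|_2,\qquad S=\|W_2V_1\|_1+Q,\qquad Q=\sum_i\|v_i\|_1\|w_i\|_2+\sum_j\|\theta_j\|_F .
$$

Thus $T$ penalizes the two-layer part and $S$ penalizes the branch. For $\kappa\ge0$, put

$$
H(\xi)=\mathbb E\,L(f(\xi,x),y)+\kappa T(\xi),\qquad F(\xi)=H(\xi)+\kappa S(\xi).
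$$

The two-layer optimum, called $F_w^*$ in their Theorem 11, is

$$
e(l)=\inf\ \big\{\mathbb E\,L(W_2\sigma(W_1x),y)+\kappa\|W_2\|_1\big\},
$$

where $W_1$ has unit rows and $W_2$ has at most $l$ nonzero columns. All paths are continuous.

## 4 Warm up: Scalar Case

One data point already shows how much can be true. Let all dimensions other than $m$ equal one, and let $\kappa=1$. Let the data be $x=1$, $y=r^K$ with $r>1$. Let $L$ be the square loss or the absolute loss, and put $e=\min_z\{L(z,y)+|z|\}$.

**Theorem 2.** *For all $m\ge2$ and $l\ge1$ we have $e(l)=e$. There are points with $F(\xi_A)=Kr$ and $F(\xi_B)=e$ such that every path between them has a point with $F\ge e+K-1$.*

*Proof.* The two-layer output $W_2\sigma(W_1x)$ has absolute value at most $T$, so $e(l)\ge e$. Define $\xi_B$ by taking $w_1=1$, taking $a_1$ to be a minimizing $z$, and setting all other parameters to zero. This gives $e(l)=F(\xi_B)=e$ and $S(\xi_B)=0$.

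Define $\xi_A$ by $w_1=a_2=1$ and $v_1=(V_1)_2=\theta_1=\dots=\theta_k=r$, with all other parameters zero. Then $f=r^K=y$, $T=0$ and $F(\xi_A)=S(\xi_A)=Kr$.

At any point, let $b=f-W_2\sigma(W_1x)$ be the output of the branch. The $K$ numbers

$$
|W_2V_1|,\quad \sum_i|v_i||w_i|,\quad |\theta_1|,\ \dots,\ |\theta_k|
$$

have sum $S$ and product at least $|b|$. By the AM–GM inequality, $|b|\le(S/K)^K$. Since $T\ge|f|-|b|$,

$$
F\ \ge\ L(f,y)+|f|-|b|+S\ \ge\ e+S-(S/K)^K. \tag{2}
$$

Every path from $\xi_A$ to $\xi_B$ has a point with $S=K$, and there (2) gives the claim. ∎

**The failure of $(*)$.** Take the square loss, $k=1$, $r=2$, $l=1$ and $\eta=1/2$. Then $F(\xi_A)=6$ and $F(\xi_B)=e(l)=7.75$. With $\lambda=7.75$, the bound $(*)$ promises a path below $7.75+O(m^{-1/2})$. But every path reaches $9.75$, at every width.

The endpoints change with $m$ only by padding with zeros, so letting the implied constant depend on $\lambda$ or on their norms does not help. Section 5.1 verifies that the example satisfies the assumptions of Wang et al.

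**Remark 4.1.** The gap is in Step 3 of their proof. Convexity in the last layer applies while $V_2$ and $\theta$ are fixed. That segment therefore ends at the value $e(l)+\kappa Q$, not at $e(l)$.

## 5 Main Results

### 5.1 Assumptions and Preliminary Lemmas

**Assumption 1.** Almost surely $\|x\|_2\le B$. The function $L(\cdot,y)$ is convex, and it is Lipschitz on each ball, uniformly over the labels $y$ that occur. The value $e_0=\mathbb E\,L(0,y)$ is finite.

**Assumption 2.** There is a constant $C$, independent of $m$, such that every point is joined to $\{R\le C\}$ by a path along which $F$ does not increase.

These are the assumptions of Wang et al. in the form their proof uses. They state the norm bound for strict local minima, and invoke it in their Step 1 as our Assumption 2. The version for strict local minima holds vacuously when $m>d_y$, since the columns of $V_1$ can move along $\ker W_2$ without changing $F$. Lemma 4 shows that Assumption 2 is automatic when $L\ge0$ and $\kappa>0$. The examples of Section 4 thus satisfy both versions.

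The first lemma interpolates the output layer while rescaling the branch.

**Lemma 3.** *Fix $\xi$ and a matrix $W^*\in\mathbb R^{d_y\times m}$ with columns $a_i^*$, such that $W^*V_1=0$. For $0\le s\le1$ and $0<\tau\le1$, put*

$$
\xi_{s,\tau}=\big(W_1,\ sW_2+(1-s)W^*,\ \tau^{1-K}V_1,\ \tau V_2,\ \tau\theta\big),
$$

$$
E^*=\mathbb E\,L(W^*\sigma(W_1x),y)+\kappa\sum_i\|a_i^*\|_1\|w_i\|_2 .
$$

*Then*

$$
H(\xi_{s,\tau})\le sH(\xi)+(1-s)E^*,\qquad S(\xi_{s,\tau})=s\tau^{1-K}\|W_2V_1\|_1+\tau Q(\xi). \tag{3}
$$

*If $L\ge0$ and $0\le t\le\tau$, then also*

$$
F(\xi_{t^K,\tau})\le tF(\xi)+(1-t^K)E^*+\kappa(\tau-t)S(\xi). \tag{4}
$$

*Proof.* Since $g(\tau\theta,\tau z)=\tau^{K-1}g(\theta,z)$, the bracket in (1) does not depend on $\tau$. The output at $\xi_{s,\tau}$ is therefore $sf(\xi,x)+(1-s)W^*\sigma(W_1x)$. Convexity of $L$ and of $\|\cdot\|_1$ gives the bound on $H$, and the formula for $S$ follows by substitution.

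For (4), use $t^KH(\xi)\le tH(\xi)$ and $S(\xi_{t^K,\tau})\le\tau S(\xi)$. ∎

**Lemma 4.** *Under Assumption 1, if $L\ge0$ and $\kappa>0$, then Assumption 2 holds with $C=(Ke_0+1)/\kappa$.*

*Proof.* Take $W^*=0$ and $\xi_t=\xi_{t^K,t}$ for $0<t\le1$. By (4) and $1-t^K\le K(1-t)$,

$$
F(\xi_t)\le tF(\xi)+(1-t)Ke_0 .
$$

Decrease $t$ from $1$ and stop as soon as $F\le Ke_0+1$. This happens at some $t>0$, and there $\kappa R\le Ke_0+1$. Since $(\xi_t)_{t'}=\xi_{tt'}$, the same inequality, applied at each point passed, shows that $F$ does not increase on the way. ∎

### 5.2 Main Theorem

Put $\rho=BC(1+C^{k+1})$, let $L_0$ be the Lipschitz constant of $L$ on the ball of radius $\rho$, and put $D=4L_0\rho+1+\kappa C$. The constant $D$ does not depend on $m$, $l$, $\eta$, $\lambda$ or the endpoints.

**Theorem 5.** *Let Assumptions 1 and 2 hold. Let $\eta<1$, $l\le m^\eta$ and $m\ge l+4d_y$, and let $F(\xi_A),F(\xi_B)\le\lambda$.*

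*(a) There is a path from $\xi_A$ to $\xi_B$ on which*

$$
F\le\max\big(\lambda,\ e(l)+\kappa C\big)+Dm^{\eta-1}.
$$

*(b) If $L\ge0$, there is such a path on which $F\le\Psi+Dm^{\eta-1}$, where*

$$
\Psi=\max_{0\le t\le1}\big[t\lambda+(1-t^K)e(l)\big]\ \le\ \max\big(\lambda,Ke(l)\big).
$$

The condition $m\ge l+4d_y$ holds for all large $m$, and $m^{\eta-1}\le m^{(\eta-1)/n}$.

*Proof.* Write $\varepsilon=m^{\eta-1}\le1$. By Assumption 2, we may suppose that $R\le C$ at both endpoints.

Wherever $R\le C$, the vectors $W_2\sigma(W_1x)$ and $V_2\sigma(W_1x)$ have norm at most $BC$. The map $z\mapsto W_2V_1g(\theta,z)$ is then $C^{k+1}$-Lipschitz and vanishes at $0$, so $\|f\|_2\le\rho$. In particular $F$ is bounded below on $\{R\le C\}$, hence everywhere by Assumption 2, and $e(l)$ is finite.

*Choice of nodes.* Take a set $J$ of at most $2d_y$ indices such that, at each endpoint, the columns $a_j$ with $j\in J$ span the column space of $W_2$. Give node $i$ the weight $(\|a_i\|_1+\|v_i\|_1)\|w_i\|_2$, summed over the two endpoints. These weights total at most $2C$. Let $I$ consist of the $l$ lightest nodes outside $J$. Their total weight is at most

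$$
\frac{2Cl}{m-2d_y}\le4C\varepsilon. \tag{5}
$$

Choose a two-layer network $\xi^*=(W_1^*,W_2^*,0,0,0)$ with $F(\xi^*)\le e(l)+\varepsilon$, such that the columns of $W_2^*$ outside $I$ vanish. It suffices to join each endpoint to this same point $\xi^*$.

**Step 1: Free the nodes in $I$.** By the choice of $J$, there is a matrix $V_1'$, supported on the rows in $J$, with $W_2V_1'=W_2V_1$. Move $V_1$ linearly to $V_1'$. This keeps $F$ constant.

Now shrink $a_i$ and $v_i$ linearly to zero for all $i\in I$. The rows of $V_1$ in $I$ are zero, so $W_2V_1$ stays fixed and no term of $R$ increases. By (5), each of $W_2\sigma(W_1x)$ and $V_2\sigma(W_1x)$ moves by at most $4BC\varepsilon$. Hence $f$ moves by at most $4\rho\varepsilon$, and throughout

$$
F\le\lambda':=\lambda+4L_0\rho\varepsilon .
$$

Then move $w_i$ linearly to $w_i^*$ for $i\in I$. These nodes have no outgoing weights, so $F$ is constant. Call the resulting point $\xi$. It satisfies $F(\xi)\le\lambda'$ and $Q(\xi)\le S(\xi)\le C$.

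**Step 2: Interpolate.** Since $I\cap J=\emptyset$, we have $W_2^*V_1=0$. Lemma 3 therefore applies with $W^*=W_2^*$ and $E^*=F(\xi^*)\le e(l)+\varepsilon$. Let $t$ run from $1$ to $0$.

For (a), follow $\xi_{t,1}$. By (3),

$$
F\le t\lambda'+(1-t)(E^*+\kappa C).
$$

For (b), follow $\xi_{t^K,\max(t,\varepsilon)}$. By (4),

$$
F\le t\lambda'+(1-t^K)E^*+\kappa C\varepsilon\le\Psi+D\varepsilon .
$$

**Step 3: Discard the branch.** Now $W_2=W_2^*$ and $W_2V_1=0$. Move along the straight segment to $\xi^*$. On it $f$ and $T$ are constant, $W_2V_1$ stays zero, and $Q$ does not increase. So $F$ does not increase.

This proves both bounds, where in (b) Step 1 is covered because $\Psi\ge\lambda$. The upper estimate for $\Psi$ follows from $e(l)\ge0$ and $1-t^K\le K(1-t)$. ∎

**Remark 5.1.** Part (a) uses only $\tau=1$, so it does not need homogeneity. After adjusting $\rho$, it holds for any ReLU network $g$, since $g(\theta,0)$ and the Lipschitz constant of $g(\theta,\cdot)$ are bounded for bounded $\theta$. Part (b) and Lemma 4 are unchanged if some activations in $g$ are omitted. They also allow a bias in each $\theta_j$: scale the $j$-th bias by $\tau^{j+1}$, and the formula for $S$ in (3) becomes an upper bound.

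The same paths recover the original threshold in the following cases.

**Corollary 6.** *In the setting of Theorem 5, the bound $(*)$ holds, with the error $O(m^{\eta-1})$, in each of these cases:*

*(i) $\kappa=0$, or $\lambda\ge e(l)+\kappa C$, or $L\ge0$ and $\lambda\ge Ke(l)$.*

*(ii) The term $Q$ is constrained instead of penalized. That is, $F$ is replaced by $F-\kappa Q$, the endpoints lie in $\{R\le C\}$, and the path must stay in $\{Q\le C\}$.*

*(iii) $L\ge0$, $\kappa>0$, and $F$ is replaced by $\tilde F=H+\kappa S^K$, with arbitrary endpoints.*

*Proof.* Case (i) is immediate from Theorem 5. Steps 1 and 3 increase no term of $R$, so their estimates apply to both modified losses.

For (ii), use the path of (a). It never increases $Q$. By (3), the value of $F-\kappa Q$ at $\xi_{t,1}$ is at most $t(F-\kappa Q)(\xi)+(1-t)E^*$.

For (iii), formula (3) gives, for $t\le\tau$,

$$
\tilde F(\xi_{t^K,\tau})\le t^K\tilde F(\xi)+(1-t^K)E^*+\kappa(\tau^K-t^K)S(\xi)^K .
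$$

With $W^*=0$ and $\tau=t$, descend as in Lemma 4 until $\tilde F\le e_0+1$. There $R\le C':=1+(e_0+1)/\kappa$, since $S\le1+S^K$. Now use the path of (b) with $C'$ in place of $C$. In Step 2 it satisfies $\tilde F\le\max(\lambda',E^*)+\kappa(C'\varepsilon)^K$. ∎

### 5.3 Discussion

**The correction is sharp.** In Theorem 2, take the absolute loss and $1<r\le K^{1/(K-1)}$. Then $e(l)=r^K$, and both endpoints have loss at most $\lambda=Kr$. The maximum defining $\Psi$ is attained at $t=1/r$, so

$$
\Psi=r^K+K-1>\lambda .
$$

This is exactly the lower bound of Theorem 2. As $r$ varies, $\lambda/e(l)$ takes every value in $[1,K)$. Hence $\Psi$ cannot be lowered at any of these ratios, and no factor smaller than $K$ works in Theorem 1.

**Local minima above $e(l)$ can be deep.** With the absolute loss, (2) gives $F\ge Kr$ for $K\le S\le Kr$, and $F\ge S$ gives the same for larger $S$. So $\xi_A$ is a non-strict local minimum, and any path from it to a lower value must cross $S=K$. For $k=1$ and $r=3/2$, its value is $4.5>e(l)=3.375$, and such a path must climb by at least $7/8$ at every width.

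Above $Ke(l)$ this cannot happen for nonnegative losses. By Theorem 5(b), any such point is joined to a near-optimal two-layer network by a path that climbs at most $Dm^{\eta-1}$.

**What has been removed.** The average (5) replaces the sphere covering, the angular estimate and the merging of nodes, which is why $n$ leaves the exponent. Keeping a few spanning columns of $W_2$ replaces the pseudoinverse and the measure-zero argument, and it works at every rank. Using one set $I$ for both endpoints avoids any permutation of nodes. From a point of $\{R\le C\}$, the path of part (a) reaches $\xi^*$ in five straight segments.

## 6 Conclusion

Near-connectedness of the sub-level sets of a skip connection network follows from deleting the lightest nodes and using convexity in the output layer, with error $O(m^{\eta-1})$ in every input dimension. For the regularizer of Wang et al. and nonnegative losses, the optimal general threshold is $Ke(l)$ rather than $e(l)$. The threshold $e(l)$ is restored when the branch penalty has the same degree as the branch.

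## References

- S. Baturin. From approximation rates to loss-landscape barrier decay in shallow ReLU networks. arXiv:2602.17596, 2026.
- C. D. Freeman and J. Bruna. Topology and geometry of half-rectified network optimization. *ICLR*, 2017. arXiv:1611.01540.
- B. D. Haeffele and R. Vidal. Global optimality in tensor factorization, deep learning, and beyond. arXiv:1506.07540, 2015.
- S. Han, J. Pool, J. Tran and W. J. Dally. Learning both weights and connections for efficient neural networks. *NeurIPS*, 2015.
- K. Kawaguchi and Y. Bengio. Depth with nonlinearity creates no bad local minima in ResNets. *Neural Networks*, 118:167–174, 2019.
- R. Kuditipudi, X. Wang, H. Lee, Y. Zhang, Z. Li, W. Hu, S. Arora and R. Ge. Explaining landscape connectivity of low-cost solutions for multilayer nets. *NeurIPS*, 2019. arXiv:1906.06247.
- Q. Nguyen. On connected sublevel sets in deep learning. *ICML*, 2019.
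- O. Shamir. Are ResNets provably better than linear predictors? *NeurIPS*, 2018.
- L. Venturi, A. S. Bandeira and J. Bruna. Spurious valleys in one-hidden-layer neural network optimization landscapes. *JMLR*, 20, 2019.
- L. Wang, B. Shen, N. Zhao and Z. Zhang. Is the skip connection provable to reform the neural network loss landscape? *IJCAI*, pages 2792–2798, 2020. arXiv:2006.05939 (theorem numbers refer to the arXiv version).
- L. Ziyin, B. Li and X. Meng. Exact solutions of a deep linear network. arXiv:2202.04777, 2022.
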